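# The price of tailoring: how much prediction-time computation an inductive bias needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tailoring imposes an inductive bias by optimizing an unsupervised loss after the query arrives. We ask how close this can come to the best possible predictor, and at what cost. For any bias expressed by linear constraints with weights up to $\Lambda$, we give a prediction-time procedure that competes with all measurable functions to tolerance $\varepsilon$. It samples $\exp(\tilde O((1+\log\Lambda)/\varepsilon))$ constraints per query, whatever the input dimension. We then prove that each factor in this exponent is necessary, already for $\ell_2$ adversarial robustness. Consider a black-box defense that must come within $\varepsilon$ of the best robust accuracy at radius $r$ attainable on data with Gaussian noise of scale $\sigma$. The logarithm of the number of calls it needs is $\tilde\Theta(1/\varepsilon)$ when $r/\sigma$ is a sufficiently large multiple of $\sqrt{\log(1/\varepsilon)}$, and $\tilde\Theta(r^2/\sigma^2)$ when $\varepsilon$ is a small constant. The lower bounds hold even with a perfect classifier and complete knowledge of the input distribution.

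## 1 Introduction

Much of what we know about a task concerns how predictions at related inputs should compare: they should be invariant, monotone, or stable under perturbation. Alet et al. [1] proposed to enforce such knowledge at prediction time, a process they call *tailoring*. One motivation was adversarial robustness. Making a network smooth everywhere uses up capacity, whereas tailoring requests smoothness only where a prediction is needed.

Two questions remain:

1. Each query receives its own model, but an adversary attacks the function obtained by combining all the answers. Can separate local optimizations produce a globally optimal function?
2. The bounds of [1] do not say how much optimization a query needs. What does additional prediction-time computation buy?

We answer them as follows:

1. They can, if the optimization also visits the inputs related to those related inputs, and so on, along a random tree. The size of the tree does not depend on the dimension.
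2. In the worst case, $N$ calls per query leave a gap of about $1/\log N$ to the optimum, and no black-box procedure does better.

**What is tailored.** We keep the pretrained model frozen and optimize a separate output vector for each visited input. This is natural in view of [1, Theorem 2], by which per-query affine parameters of a generic, sufficiently wide network realize arbitrary outputs on suitable finite sets of augmentations. No true labels are used at prediction time.

**Contributions.**

1. Two exponential lower bounds on the computation needed for optimal robustness, one in the accuracy and one in the radius (Theorems 2 and 3).
2. An algorithm, TreeTailor, for general linear inductive biases (Theorem 4 and Section 4).
3. A resulting defense whose cost matches each lower bound up to logarithmic factors in the exponent (Theorem 1 and Corollary 1).

## 2 Related work

Test-time training [2] adapts to distribution shift, whereas tailoring [1] targets inductive biases. The empirical evidence on trading inference computation for robustness is mixed [3, 4]. Randomized smoothing [5, 6] certifies a given base classifier, and denoised smoothing [7, 8] builds one from a denoiser and a frozen model. We study the cost of computing the *best* base classifier. Gaussian isoperimetry was linked to robustness in [9], and benchmarks on noisy data appear in smoothed learning [10].

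Optimal robust accuracy can be described by optimal transport and by programs on conflict hypergraphs [11, 12]. The closest precedents for computing a robust prediction locally are Mansour, Rubinstein and Tennenholtz [13] and Feige, Mansour and Schapire [14]. Their adversaries choose from a finite list of corruptions, whereas discretizing a Euclidean ball takes exponentially many points in the dimension. Lange and Vasilyan [15] use a local corrector to learn robust halfspaces. Cryptographic separations between standard and robust classification are also known [16]. Our lower bounds are unconditional bounds on calls, and they allow exact denoising for free.

Recursive simulation of an iterative method is a standard local-computation technique [17], recently used for stochastic packing by Cetin, Chen and Goldberg [18]. For estimating matching size in graphs of degree $\Delta$, the known bounds are $(\Delta/\varepsilon)^{O(1/\varepsilon^2)}$ [19] and $\Delta^{\Omega(1/\varepsilon)}$ [20]. That lower bound hides the graph. Ours must work when all the geometry is public and only labels are hidden.

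Our iteration combines Sherman's regularizer [21] with optimistic updates [22]. See [23] for recent $1/\varepsilon$ rates on explicit packing and covering programs. Theorem 2 uses the familiar difficulty of estimating a Fourier coefficient from few queries [24], in the spirit of lower bounds for local linear solvers [25]. Theorem 3 uses the $\mathbb Z_2$-homology cover of a graph [26].

## 3 Theoretical guarantees and limits of tailoring

We first treat adversarial robustness and then general tailoring losses. Proofs are in Appendix A. Throughout, $\Delta_k$ is the probability simplex with $k\ge2$, $Z$ is a standard Gaussian vector, and $c,C$ are absolute positive constants. A tilde hides factors polylogarithmic in the enclosed expression.

### 3.1 Tailoring with a robustness loss

Let $P$ be a distribution on $\mathbb R^d\times[k]$ with input marginal $\mu$ and conditional label probabilities $\eta(x)\in\Delta_k$. A randomized classifier is a Borel map $g:\mathbb R^d\to\Delta_k$. Set
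$$\mathrm{Acc}_r(g,P)=\mathbb E\inf_{\|\delta\|_2\le r}g_Y(X+\delta),\qquad \mathrm{OPT}_r(P)=\sup_g\mathrm{Acc}_r(g,P).$$
Thus the adversary knows the classifier and has unlimited computation, but does not see its fresh coins. Let $P_\sigma$ be the law of $(X+\sigma Z,Y)$, and write $a=r/\sigma$.

**Definition 1.** A *$\tau$-denoiser* maps $X+\sigma Z$ to a random $\hat X$ such that $(\hat X,X+\sigma Z)$ is within total variation $\tau$ of $(X,X+\sigma Z)$. An *$N$-call defense* labels each query after at most $N$ adaptive calls to a denoiser and to a model $f:\mathbb R^d\to\Delta_k$.

**Theorem 1.** *Let $r,\sigma>0$, $0<\varepsilon<1/2$ and $T_0=(a^2+\log(1/\varepsilon))/\varepsilon$. There is an $\exp(CT_0\log(2T_0))$-call defense whose classifier $g$ satisfies, for every $P$, every $f$ and every $\tau$-denoiser,*
$$\mathrm{Acc}_r(g,P)\ge \mathrm{OPT}_r(P_\sigma)-\varepsilon-\mathbb E\|f(X)-\eta(X)\|_1-Ce^{2a^2}\varepsilon^{-4}\tau .$$

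The number of calls is independent of $d$ and $k$. The model need not be robust, since only its average error on clean inputs enters.

In the next two theorems, $f=\eta$ on the support of $\mu$ and $f$ is uniform elsewhere. The defense knows $\mu$ and has unlimited computation. In particular, it can run exact denoisers at every noise level for free.

**Theorem 2 (the price of accuracy).** *For every sufficiently small $\varepsilon$, there are a radius $r$ and a marginal $\mu$ in dimension $\mathrm{poly}(1/\varepsilon)$ with the following property. If $a\ge C\sqrt{\log(1/\varepsilon)}$ and*
$$N\le\exp\left(\frac{c}{\varepsilon\log(1/\varepsilon)}\right),$$
*then every $N$-call defense has $\mathrm{Acc}_r(g,P)<\mathrm{OPT}_r(P_\sigma)-\varepsilon$ for some three-class $P$ with marginal $\mu$.*

**Theorem 3 (the price of radius).** *For every sufficiently large $a$, there are a dimension, a radius $r$ and a marginal $\mu$ with the following property. If $N\le e^{ca^2}$, then every $N$-call defense has $\mathrm{Acc}_r(g,P)<\mathrm{OPT}_r(P_{r/a})-1/100$ for some two-class $P$ with marginal $\mu$.*

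Let $N(a,\varepsilon)$ be the least number of calls that attains $\mathrm{OPT}_r(P_\sigma)-\varepsilon$ for all $d$, $k$ and $P$, given an exact model and denoiser. The three theorems immediately give our main conclusion.

**Corollary 1.**

1. *If $C\sqrt{\log(1/\varepsilon)}\le a\le\mathrm{polylog}(1/\varepsilon)$, then $\log N(a,\varepsilon)=\tilde\Theta(1/\varepsilon)$.*
2. *For fixed $\varepsilon\le1/100$ and $a\to\infty$, $\log N(a,\varepsilon)=\tilde\Theta(a^2)$.*

Lemma 3 below shows that $\mathrm{OPT}_r(P_\sigma)\le\mathrm{OPT}_r(P)$. Letting $a\to\infty$ in Theorem 3 therefore shows that no dimension-free number of calls competes with $\mathrm{OPT}_r(P)$ for every $P$. The noise in the benchmark cannot be removed. On data that already carry a typical amount of noise, however, it costs little.

**Remark 1.** Fix any $P$ and $s>0$. For all but an $\varepsilon$ fraction of variances $t\in[0,s^2]$, the distribution $Q=P_{\sqrt t}$ satisfies $\mathrm{OPT}_r(Q_{\varepsilon s})\ge\mathrm{OPT}_r(Q)-\varepsilon$. On such $Q$, Theorem 1 with exact oracles comes within $2\varepsilon$ of the true optimum.

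### 3.2 Tailoring with general linear constraints

Let $\mathcal Z$ be a standard Borel space of *sites*. Sites are inputs, possibly together with indices for auxiliary variables.

**Definition 2.** A *constraint* $\xi$ consists of sites $z_1,\dots,z_m$, vectors $A_j\in\mathbb R^k$ with $\sum_j\|A_j\|_1\le1$, an offset $|b|\le1$ and a weight $\lambda\in[1,\Lambda]$. For a random constraint and a measurable $u:\mathcal Z\to\Delta_k$, put
$$\mathrm{viol}(u)=\sum_j\langle A_j,u(z_j)\rangle-b,\qquad \mathcal L_\varepsilon(u)=\mathbb E\big[\lambda(\mathrm{viol}(u)-\varepsilon)_+\big].$$
Let $J$ be uniform on $[m]$ and independent of $\xi$. A *$\tau$-sampler* maps a site $z$ to a random pair $(\xi,j)$ with $z_j=z$. When $z$ has the law of $z_J$, this pair must be within total variation $\tau$ of $(\xi,J)$.

This covers invariance, monotonicity, coordinatewise Lipschitz conditions, linear conservation laws and agreement with a model's pseudo-labels. A sampler reverses an augmentation: it proposes a constraint in which the given input participates.

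**Theorem 4.** *Let $0<\varepsilon\le1$ and $T=\lceil60(1+\log\Lambda)/\varepsilon\rceil$. At every site $z$, TreeTailor returns a random $\bar u(z)\in\Delta_k$ after an expected $\exp(O(T\log(mT)))$ sampler calls. With independent runs at the sites of a fresh constraint,*
$$\mathbb E\big[\lambda(\mathrm{viol}(\bar u)-\varepsilon)_+\big]\le\inf_{u}\mathcal L_0(u)+\varepsilon+8mT\Lambda\tau ,$$
*where the infimum is over all measurable functions. By convexity, the same bound holds for $\mathcal L_\varepsilon$ of the mean function $z\mapsto\mathbb E\bar u(z)$.*

The bound concerns the population loss and has no term for model capacity. Queries that never communicate produce compatible answers. Since Theorem 1 is derived from this guarantee, Theorems 2 and 3 show that neither $1/\varepsilon$ nor $\log\Lambda$ can be replaced by a smaller power of itself in the exponent.

**Remark 2.** Theorem 4 also estimates the maximum matching size of an $n$-vertex bipartite graph of maximum degree $\Delta\ge2$ to within $\varepsilon n$, using $\exp(\tilde O(\varepsilon^{-1}\log\Delta))$ neighbor queries. For fixed $\Delta$, this improves the exponent in [19] from about $1/\varepsilon^2$ to about $1/\varepsilon$.

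## 4 TreeTailor: a recursive algorithm for optimal tailoring

Each visited site keeps a *history* $u_0,u_1,\ldots\in\Delta_k$. Write $\odot$ for the coordinatewise product and $|A_j|$ for the coordinatewise absolute value. Given a constraint with histories $u^1,\dots,u^m$ at its sites, define
$$v_t=\sum_j\langle A_j,u_t^j\rangle-b-\frac\varepsilon2,\qquad R_t=\frac12\sum_j\langle|A_j|,u_t^j\odot u_t^j\rangle,\qquad \phi_t=v_t-R_t,$$
$$W_0=0,\qquad W_t=\sum_{s=1}^{t-1}v_s+\phi_{t-1},\qquad q_t=\min\{\lambda,e^{W_t/30}\},\qquad S_t=\sum_{s=0}^tq_s .$$
The multiplier $q_t$ grows when the constraint is repeatedly violated. Both $q_t$ and $S_t$ use only history entries before time $t$. Let $B=\lceil(6mT/\varepsilon)^2\rceil$.

> **Algorithm 1: TreeTailor.** Every call uses fresh randomness.
>
> **Subroutine** $\mathrm{Draw}_t(z;u_0,\dots,u_{t-1})$. If $t=0$, return the sampler's pair $(\xi,j)$, with empty histories at the other sites. Otherwise repeat until acceptance:
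> 1. Call $\mathrm{Draw}_{t-1}$ at $z$.
> 2. Apply $\mathrm{Extend}_{t-1}$ at each of the other $m-1$ sites.
> 3. Accept the constraint and its histories with probability $S_t/(3S_{t-1})$.
>
> **Subroutine** $\mathrm{Extend}_t(z;u_0,\dots,u_{t-1})$. If $t=0$, append the uniform vector. Otherwise:
> 1. Call $\mathrm{Draw}_t$ at $z$ a total of $B$ times.
> 2. Let $\hat A$ and $\hat C$ be the averages of $A_j$ and $(q_t/S_t)|A_j|$ over these draws.
> 3. Append the least-norm minimizer $u_t$ of $\langle\hat A,u\rangle+\frac12\langle\hat C,u\odot u\rangle$ over $\Delta_k$.
>
> **Prediction** at $z$. Run $\mathrm{Extend}_0,\dots,\mathrm{Extend}_T$ and return $\bar u=\frac1T\sum_{t=1}^Tu_t$.

Two choices determine the exponent. Weighting the quadratic term by the current multipliers makes the depth proportional to $1/\varepsilon$. Sampling in stages keeps the branching polynomial in $mT$, even when the important constraints have probability $1/\Lambda$.

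## 5 Discussion

### 5.1 Broader impact

An accurate model and a good denoiser contain enough information for near-optimal robustness. Our lower bounds caution against extrapolating early gains from inference computation, since the remaining gap can close only logarithmically.

### 5.2 Limitations

TreeTailor establishes a complexity bound and is not practical as stated. Its guarantee requires coins hidden from the adversary and a denoiser that samples the posterior accurately. The lower bounds concern black-box use of the model on constructed distributions. They do not cover methods that inspect its weights, and natural data may be easier. The dimension in Theorem 3 is doubly exponential in $a^2$.

We show that each of $a^2$ and $1/\varepsilon$ is necessary in the exponent, but not that their product is. We also do not know whether Theorem 2 holds with two classes.

### 5.3 Conclusion

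Optimizing an unsupervised loss separately at each query can yield a globally near-optimal predictor, with a number of calls independent of the dimension. For adversarial robustness, that number is exponential in the inverse accuracy and in the squared ratio of radius to noise, and both dependences are unavoidable.

## A Proofs

Notation introduced within a subsection is local to it.

### A.1 Proof of Theorem 4

Fix a comparator $u^*$, a constraint, and histories through time $T$. Let $w_t^j=u_{t+1}^j$ for $t<T$ and $w_T^j=u^*(z_j)$. Define
$$F_{t,j}=\langle S_tA_j+q_t|A_j|\odot u_t^j,\;w_t^j-u_t^j\rangle,\qquad F_t=\sum_jF_{t,j}.$$
The first lemma holds for arbitrary histories. The second shows that the algorithm makes $F_t$ nearly nonnegative on average.

**Lemma 1.**
$$T\lambda(\mathrm{viol}(\bar u)-\varepsilon)_+\le T\lambda\,\mathrm{viol}(u^*)_++42-\frac\varepsilon2S_T-\sum_{t=1}^TF_t .$$

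*Proof.* Put $d_t^2=\sum_j\langle|A_j|,(u_{t+1}^j-u_t^j)^{\odot2}\rangle\le1$. By Cauchy–Schwarz, $|v_{t+1}-v_t|\le d_t$ and $|R_{t+1}-R_t|\le d_t$. Also $v_t\in[-5/2,2]$, $R_t\in[0,1/2]$, and
$$W_{t+1}-W_t=v_t+\phi_t-\phi_{t-1}\qquad(t\ge1).$$
Consecutive $W_t$ therefore differ by at most $5$, and consecutive $q_t$ by a factor of at most $2$. In particular, the acceptance probabilities in Algorithm 1 lie in $[1/3,1]$.

Let $\Psi(w)=\int_{-\infty}^w\min\{\lambda,e^{s/30}\}\,ds$, so that $q_t=\Psi'(W_t)$. Between $W_t$ and $W_{t+1}$, the function $\Psi'$ is monotone and $(q_t/15)$-Lipschitz. Hence
$$I_t:=q_{t+1}(W_{t+1}-W_t)-\Psi(W_{t+1})+\Psi(W_t)\ge\frac{15(q_{t+1}-q_t)^2}{2q_t}.$$

Define $\Pi_t=\Psi(W_t)+q_t(\phi_t-\phi_{t-1})-S_tv_t$. For $1\le t<T$ we have
$$F_t=S_t(v_{t+1}-v_t)+q_t\left(R_{t+1}-R_t-\tfrac12d_t^2\right).$$
Substitution gives the identity
$$\Pi_{t+1}-\Pi_t=-F_t-\tfrac12q_td_t^2+(q_{t+1}-q_t)(\phi_t-\phi_{t-1}-R_{t+1}+R_t)-I_t .$$
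By completing the square, the last two terms sum to at most
$$\frac{q_t}{30}(2d_{t-1}+d_t)^2\le\frac{q_t}6(d_{t-1}^2+d_t^2)\le\tfrac13q_{t-1}d_{t-1}^2+\tfrac16q_td_t^2 .$$
Thus $\Pi_t+\frac13q_{t-1}d_{t-1}^2$ increases by at most $-F_t$ at step $t$. Since $W_1\le2$, its value at $t=1$ is at most $34.5e^{1/15}+2.5+1/3<40$.

Let $v^*=\mathrm{viol}(u^*)-\varepsilon/2$. Using $F_T\le S_T(v^*-v_T)+q_T/2$ and $|\phi_T-\phi_{T-1}|\le2$, we obtain
$$\Psi(W_T)-\tfrac52q_T\le40+S_Tv^*-\sum_{t=1}^TF_t .$$
On the right, $S_Tv^*\le2+T\lambda\,\mathrm{viol}(u^*)_+-\varepsilon S_T/2$. Since $\Psi'\ge q_T/2$ on $[W_T-5,W_T]$, the left side is at least
$$\Psi(W_T-5)\ge\lambda(W_T-5-30\log\Lambda)_+ .$$
Finally, $W_T\ge T(\mathrm{viol}(\bar u)-\varepsilon/2)-3/2$ and $T\varepsilon/2\ge30+30\log\Lambda$. ∎

**Lemma 2.** *For a fresh constraint with independent TreeTailor histories,*
$$\mathbb E\sum_{t=1}^TF_t\ge-\frac\varepsilon2\mathbb ES_T-8mT^2\Lambda\tau .$$

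*Proof.* Fix a site $z$ and its history before time $t$. Consider the *base law* obtained by calling the sampler at $z$ and generating independent histories at the other sites. By induction, $\mathrm{Draw}_t$ samples this law reweighted by $S_t$. Indeed, extending the other histories preserves the reweighting by $S_{t-1}$, and rejection multiplies it by $S_t/S_{t-1}$.

Let $\bar S$ be the mean of $S_t$ under the base law. Let $\bar S\bar A$ and $\bar S\bar C$ be the means of $S_tA_j$ and $q_t|A_j|$. Then $\hat A$ and $\hat C$ are averages of $B$ independent vectors of norm at most one, with means $\bar A$ and $\bar C$. Each has expected Euclidean error at most $B^{-1/2}$.

Optimality of $u_t$ gives $\langle\hat A+\hat C\odot u_t,w-u_t\rangle\ge0$ for all $w\in\Delta_k$. Consequently, simultaneously for all such $w$,
$$\langle\bar A+\bar C\odot u_t,w-u_t\rangle\ge-\sqrt2\big(\|\hat A-\bar A\|_2+\|\hat C-\bar C\|_2\big).\tag{1}$$

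Let $\tilde{\mathbb E}$ refer to the following experiment: draw $z$ with the law of $z_J$, obtain $(\xi,J)$ from the sampler, and generate independent histories at all $m$ sites. Given $z$, the entire run at position $J$ is independent of the constraint and of the other histories. Conditioned on that run, the mean of $F_{t,J}$ is therefore $\bar S$ times the left side of (1), at $w=w_t^J$. Since $\bar S$ depends only on $z$ and entries before time $t$,
$$\tilde{\mathbb E}\big[F_{t,J}+3S_t/\sqrt B\big]\ge0 .$$

The bracket has absolute value at most $3S_t\le4T\Lambda$. Passing to the true law of $(\xi,J)$ changes its mean by at most $8T\Lambda\tau$. Now use $\mathbb EF_t=m\mathbb EF_{t,J}$, $S_t\le S_T$ and $3mT/\sqrt B\le\varepsilon/2$. ∎

*Proof of Theorem 4.* Take expectations in Lemma 1, apply Lemma 2, divide by $T$, and use $42/T\le\varepsilon$.

For the cost, let $c_t$ be the largest expected number of sampler calls of $\mathrm{Draw}_t$. Then $c_0=1$. There are at most three trials in expectation, so Wald's identity gives $c_t\le3(1+(m-1)B)c_{t-1}$. A prediction costs at most $B\sum_{t=1}^Tc_t\le(3mB)^{T+1}$. ∎

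### A.2 Proof of Theorem 1

Let $\Phi$ be the standard normal distribution function, and put $\psi(p)=\Phi(\Phi^{-1}(p)-a)$. For a classifier $h$, define
$$p_t(x,y)=\Pr[h_y(x+\sigma Z)>t],\qquad \mathrm{Cert}(h)=\mathbb E_P\int_0^1\psi(p_t(X,Y))\,dt ,$$
and let $h^\sigma(x)=\mathbb Eh(x+\sigma Z)$.

**Lemma 3.** $\mathrm{Acc}_r(h,P_\sigma)\le\mathrm{Cert}(h)\le\mathrm{Acc}_r(h^\sigma,P)$.

*Proof.* Let $E$ have measure $p$ under $N(x,\sigma^2I)$. We use two published facts.

- By Gaussian isoperimetry [27], the set of centers of closed radius-$r$ balls contained in $E$ has measure at most $\psi(p)$.
- By the Neyman–Pearson lemma [5], $E$ has measure at least $\psi(p)$ under $N(x+\delta,\sigma^2I)$ whenever $\|\delta\|_2\le r$.

Apply both to $E=\{h_y>t\}$ and integrate over $t$ and $(x,y)$. ∎

**The certificate as a mixture.** We have $\psi'(p)=e^{a\Phi^{-1}(p)-a^2/2}$. Thus $\psi$ is convex, $\psi(0)=\psi'(0)=0$, $\psi(1)=1$ and $\int_0^1(\psi')^2=e^{a^2}$. Taylor's formula gives
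$$\psi(p)=\int_0^1\Big(1-\frac{1-p}\alpha\Big)_+\pi(d\alpha),\qquad \pi(d\alpha)=\alpha\psi''(1-\alpha)\,d\alpha .\tag{2}$$
Taking $p=1$ shows that $\pi$ is a probability measure. Set $\varepsilon_0=\varepsilon/8$ and $\alpha_0=\varepsilon_0^2e^{-a^2}$. By (2) and Cauchy–Schwarz,
$$\pi((0,\alpha_0])\le1-\psi(1-\alpha_0)\le e^{a^2/2}\sqrt{\alpha_0}=\varepsilon_0 .$$

Each component has the variational form of [28]:
$$K_\alpha(h;x,y):=\int_0^1\Big(1-\frac{1-p_t}\alpha\Big)_+dt=\max_{\theta\le1}\Big[\theta-\frac1\alpha\mathbb E(\theta-h_y(x+\sigma Z))_+\Big].\tag{3}$$
Indeed, the bracket is negative for $\theta<0$. For $\theta\in[0,1]$ it equals $\int_0^\theta(1-(1-p_t)/\alpha)\,dt$, whose integrand is nonincreasing. An $\alpha$-quantile attains the maximum and is measurable in $(x,y,\alpha)$.

**The tailoring loss.** Draw $x\sim\mu$, $y\sim f(x)$ and $z=x+\sigma Z$. Independently draw $\alpha'\sim\pi$ and set $\alpha=\max(\alpha',\alpha_0)$. The constraint has two sites: the input $z$ and an auxiliary site $s=(x,y,\alpha)$. Write $h(z)$ for the output at $z$, and $\theta(s)$ for the first output coordinate at $s$. With equal probabilities, use either

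- violation $(1-\theta(s))/2$ with weight $4$, or
- violation $(\theta(s)-h_y(z))/2$ with weight $4/\alpha$.

Then $m=2$, $\Lambda=4/\alpha_0$, and
$$\mathcal L_0=\mathbb E\Big[1-\theta(s)+\frac1\alpha(\theta(s)-h_y(z))_+\Big].$$
At an auxiliary site, the sampler only draws noise and the constraint type. At an input site, it also calls the denoiser once and $f$ once, and draws $\alpha$. This is a $\tau$-sampler.

**The defense.** Let $K(h)=\mathbb EK_\alpha(h;x,y)$. By (3), $\inf\mathcal L_0=1-\sup K$. Run TreeTailor with tolerance $\varepsilon_0$, and let $(\theta,h)$ be its mean outputs. Applying (3) at $\theta(s)-2\varepsilon_0$ gives $\mathcal L_{\varepsilon_0}\ge1-K(h)-4\varepsilon_0$. Theorem 4 therefore yields
$$K(h)\ge\sup K-5\varepsilon_0-16T\Lambda\tau .$$
Since $K_\alpha\in[0,1]$, equation (2) gives, for every classifier,
$$|K-\mathrm{Cert}|\le\varepsilon_0+\tfrac12\mathbb E\|f(X)-\eta(X)\|_1 .$$
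Both parts of Lemma 3 now give
$$\mathrm{Acc}_r(h^\sigma,P)\ge\mathrm{OPT}_r(P_\sigma)-7\varepsilon_0-\mathbb E\|f(X)-\eta(X)\|_1-16T\Lambda\tau .$$

The defense adds noise $\sigma Z$ to its query, runs TreeTailor there, and samples a label from the result. Its classifier is $h^\sigma$. Stop any run that exceeds $1/\varepsilon_0$ times the bound on its expected cost. By Markov's inequality, this changes each output probability by at most $\varepsilon_0$. Finally, $T=O(T_0)$ and $T\Lambda=O(e^{2a^2}\varepsilon^{-4})$. ∎

### A.3 Proof of Theorem 2

We construct a task on which near-optimal robustness requires estimating the Fourier transform of the labels.

**A circuit.** Fix an integer $D\ge1$, and let $\Omega=\{0,1\}^{2D}$ and $n=4^D$. Let $H_j$ act on $\mathbb R^\Omega$ by applying $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to address bit $j$. It is symmetric and $H_j^2=2I$. Draw $t_0$ uniformly from $\{\pm1\}^\Omega$. For $1\le j\le2D$, set
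$$t_j=\tfrac12H_jt_{j-1}\quad(j\text{ odd}),\qquad t_j=H_jt_{j-1}\quad(j\text{ even}).$$
If $j_0$ and $j_1$ are the even and odd members of $\{j-1,j\}$, then $t_{j_0}=H_jt_{j_1}$. Every entry is a Rademacher sum of variance at most one. Every entry of $t_{2D}$ has all its coefficients equal to $\pm2^{-D}$.

A *vertex* is $v=(i,x,s)$, with layer $0\le i\le2D$, address $x\in\Omega$ and sign $s=\pm1$. Its value is $\mathrm{val}(v)=s\,t_i(x)$. Even layers have class 3. In odd layers, the class is 1 or 2 according to the parity of $x$. For each $j,x,s$, form the *triple*
$$e=\{(j_0,x,s)\}\cup\{(j_1,x',-sH_j(x,x')):H_j(x,x')\ne0\},$$
and call $x$ its address. There are $4nD$ triples. Each has one vertex of each class, and its values sum to zero. Degrees are $4$ in odd layers, $1$ in layers $0$ and $2D$, and $2$ otherwise.

Two triples share at most one vertex. For the same $j$, this holds because the rows $(1,1)$ and $(1,-1)$ have different sign products. For different $j$, they share at most one layer, and their odd pairs differ in different address bits.

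Call two vertices *adjacent* if they share a triple. Every set of pairwise adjacent vertices lies in a triple. Indeed, its members have distinct classes, two adjacent odd vertices lie in the same layer, and an even vertex has just two neighbors in that layer.

**The geometry.** Color the triples so that distinct triples with addresses within Hamming distance $802$ have distinct colors. Greedy coloring uses $\mathrm{poly}(D)$ colors. Let $b_e$ be the standard basis vector indexed by the color of $e$. Place $v=(i,x,s)$ at
$$X_v=\Big(\deg(v)^{-1/2}\sum_{e\ni v}b_e,\;\frac x{20}\Big),$$
in dimension $d=\mathrm{poly}(D)$. Set $r=0.7$.

Within a triple, the first blocks are unit vectors with inner products $1/4,\beta,\beta$, where $\beta\in\{1/(2\sqrt2),1/2\}$. Their squared distances to their centroid are $(5-2\beta)/9$ or $(6.5-8\beta)/9$, both at most $13/27$. The address block adds at most $1/400$. Hence the centroid $p_e$ is within distance $r$ of all three points.

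For distinct nonadjacent vertices, there is a set of at most $800$ coordinates on which their distance is $\sqrt2$. If their addresses differ in at least $800$ bits, use $800$ of those coordinates. Otherwise, their first blocks are orthogonal and together occupy at most eight coordinates. Since $2(0.7+\sqrt{800}/5000)<\sqrt2$, the sets
$$U_v=\{X_v+\zeta+\delta:\|\zeta\|_\infty\le1/5000,\ \|\delta\|_2\le r\}$$
are disjoint for nonadjacent vertices.

**The distribution.** Let $\kappa^2=1/(2\log(1000D))$. Outside layer $0$, give $X_v$ mass $\deg(v)$ and label it by its class. In layer $0$, give the three labels masses
$$(1,1,2)+\tfrac13\kappa\,\mathrm{val}(v)\,(-1,-1,2).$$
These sum to $4$. Their inner product with a probability vector $g$ is $4/3+(1+\kappa\,\mathrm{val}(v))(g_3-1/3)$. Normalize by the total mass $W=12nD+6n\le18nD$. The marginal does not depend on $t_0$, and a model call reveals at most one entry of $t_0$.

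Put $\beta_e=(\kappa\max_{v\in e}|\mathrm{val}(v)|-1)_+$. Hoeffding's inequality gives
$$\mathbb E\beta_e\le6\int_1^\infty e^{-t^2/(2\kappa^2)}dt\le\frac{6\kappa^2}{1000D},\qquad\text{so}\qquad \mathbb E\sum_e\beta_e\le0.024\,n\kappa^2 .\tag{4}$$

**A good classifier.** For each triple, give the class of $v\in e$ probability $1/3+\gamma_{e,v}$, where
$$\gamma_{e,v}=\frac{\kappa\,\mathrm{val}(v)}{3(1+\beta_e)} .$$
This defines a probability vector, and $|\gamma_{e,v}-\kappa\,\mathrm{val}(v)/3|\le\beta_e/3$. At an input $z$, use the vector of the first triple containing $\{v:z\in U_v\}$. Such a triple exists by the preceding paragraphs.

Suppose the noise has sup norm at most $1/5000$. Then $v$ earns at least one third of its mass plus $\deg(v)\min_{e\ni v}\gamma_{e,v}$. In layer $0$ it also earns $\kappa\,\mathrm{val}(v)\gamma_{e,v}$. Opposite signs cancel in $\sum_v\deg(v)\mathrm{val}(v)$, the degrees in a triple sum to at most $10$, and layer $0$ has $2n$ vertices. Therefore
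$$\mathrm{OPT}_r(P_\sigma)\ge\frac13+\frac1W\Big(\frac23n\kappa^2-4\sum_e\beta_e\Big)-\rho,\qquad \rho=\Pr\Big[\|\sigma Z\|_\infty>\frac1{5000}\Big].\tag{5}$$

**An arbitrary defense.** For its classifier $g$, redefine $\gamma_{e,v}=g_{\mathrm{class}(v)}(p_e)-1/3$. Then $\sum_{v\in e}\gamma_{e,v}=0$. For the triple indexed by $(j,x,s)$, let
$$\lambda_e=(-1)^{j+1}\kappa s\,t_{j_0}(x).$$
Outside layers $0$ and $2D$ we have $\sum_{e\ni v}\lambda_e=0$. At an even vertex, the two terms cancel. At an odd vertex, $H_j^2=2I$ shows that the triples with index $j$ contribute $(-1)^j2\kappa\,\mathrm{val}(v)$, and the two indices cancel.

Since $1+\lambda_e\ge-\beta_e$ and the $\gamma_{e,v}$ differ by at most one, such vertices satisfy
$$\deg(v)\min_{e\ni v}\gamma_{e,v}\le\sum_{e\ni v}\big((1+\lambda_e)\gamma_{e,v}+\beta_e\big).$$
The adversary can move $X_v$ to any $p_e$ with $e\ni v$, so this bounds the earnings of $v$ above one third of its mass. For layer $0$, the corresponding bound is $(1+\lambda_e)\gamma_{e,v}$. For layer $2D$, it is $\gamma_{e,v}=(1+\lambda_e)\gamma_{e,v}+\kappa\,\mathrm{val}(v)\gamma_{e,v}$. On summing, the terms with $1+\lambda_e$ cancel within each triple:
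$$\mathrm{Acc}_r(g,P)\le\frac13+\frac1W\Big(\kappa\sum_{v\text{ in layer }2D}\mathrm{val}(v)\gamma_{e,v}+3\sum_e\beta_e\Big).\tag{6}$$

Condition on the coins and answers in one run of the defense at $p_e$. Unqueried entries of $t_0$ remain uniform. For $v$ in layer $2D$, the conditional mean of $\mathrm{val}(v)$ thus has absolute value at most $N2^{-D}$. Hence $\mathbb E[\mathrm{val}(v)\gamma_{e,v}]\le N2^{-D}$.

If $N\le\kappa2^D/20$, then (4)–(6) give
$$\mathbb E\big[\mathrm{OPT}_r(P_\sigma)-\mathrm{Acc}_r(g,P)\big]\ge\frac{(2/3-0.168-0.1)\kappa^2}{18D}-\rho>\frac{\kappa^2}{50D}-\rho .$$
Choose the largest $D$ with $\kappa^2/(100D)\ge\varepsilon$, so that $D=\Theta(1/(\varepsilon\log(1/\varepsilon)))$. Since $d=\mathrm{poly}(D)$, a union bound gives $\rho\le\varepsilon$ when $a\ge C\sqrt{\log(1/\varepsilon)}$. Some $t_0$ then has a gap greater than $\varepsilon$. ∎

### A.4 Proof of Theorem 3

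Here a good classifier must sacrifice the endpoint of a conflict that has other conflicts. We make those other conflicts hard to find.

**The distribution.** Let $M=\lfloor e^{a^2/250}\rfloor$, $p=1/M$ and $n=\lfloor(M/10^4)^{1/3}\rfloor$. We treat defenses with $N\le n-1$. Choose $\gamma>2M$ so large that $\theta=(1-2p)^{\gamma-2M}$ satisfies $2^{n+3}\theta\le1/M$.

Erdős and Sachs [29] showed that, for $M,\gamma\ge3$, there is an $M$-regular graph of girth at least $\gamma$ with at most $M^\gamma$ vertices. A component of its bipartite double cover is a connected bipartite $M$-regular graph $(V,E)$, of girth at least $\gamma$, with $|V|\le2M^\gamma$.

Identify edge sets with vectors in $\mathbb F_2^E$, and let $\partial\xi$ be the set of odd-degree vertices of $\xi$. Fix $v_0\in V$ and define
$$\mathcal X=\{\xi:\partial\xi=v_0+v\text{ for some }v\in V\}\subset\{0,1\}^E .$$
We say that $\xi$ lies *over* this $v$. Every vertex has equally many points over it. The points of $\mathcal X$ at distance one from $\xi$ are exactly $\xi+e$ for the $M$ edges $e$ at $v$.

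Let $\mu$ be uniform on $\mathcal X\subset\mathbb R^E$, and set $r=1/2$. Draw $F\subset E$ by including each edge independently with probability $p$. Label $\xi$ by $\langle F,\xi\rangle\bmod2$. Then $\xi$ and $\xi+e$ have different labels exactly when $e\in F$. Let $k_v$ be the degree of $v$ in $F$, and let $q=\Pr[k_v\ge1]$.

**A good classifier.** Fix $\xi$ over $v$. For any other $\xi'\in\mathcal X$, the edge set $\xi+\xi'$ decomposes into a possibly empty path from $v$ and cycles. There are at most $M^s$ such paths of length $s$, and at most $|V|M^s\le M^{3s}$ cycles of length $s\ge\gamma$. There are at most $2^t$ ways to split a total length $t$. Thus at most $M^{4t}$ points are at squared distance $t$ from $\xi$.

Call noise $\zeta$ *good for $\xi$* if $|\langle\zeta,\xi'-\xi\rangle|\le\|\xi'-\xi\|_2^2/10$ for all $\xi'\in\mathcal X$. With $\sigma=1/(2a)$, Gaussian noise fails to be good with probability at most
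$$\sum_{t\ge1}2M^{4t}e^{-ta^2/50}\le4/M .$$
Suppose two points at squared distance $t$ reach the same input through good noise and radius-$r$ attacks. Taking the inner product with their difference gives $t\le t/5+\sqrt t$, so $t\le1$.

For any vertex cover $K$ of $F$, one classifier is therefore robustly correct, under good noise, at all points not over $K$. Choose the smaller side of each nontrivial component of $F$. This uses at most half the nonisolated vertices, and saves a further $1/2$ for each component that is a three-vertex path. A given vertex is the center of such a component with probability
$$\binom M2p^2(1-p)^{3M-4}\ge\frac{e^{-3}}2 .$$
Hence
$$\mathbb E\,\mathrm{OPT}_r(P_\sigma)\ge1-\frac q2+\frac{e^{-3}}4-\frac4M .\tag{7}$$

**Lemma 4.** *Fix $e=\{u,v\}$, condition on $e\in F$, and put $h=1/k_u-1/k_v$. If $b\in\{0,1\}$ is computed from at most $n$ adaptive label queries on $\mathcal X$, then $|\mathbb E[bh]|\le17n^3/M$.*

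*Proof.* Fix the coins, so that the algorithm is a decision tree. Let $\Sigma$ be the set of the other $2(M-1)$ edges at $u$ and $v$. Consider a node $w$ reached after queries $\xi_1,\dots,\xi_i$. The indicator of reaching it is
$$1_w=2^{-i}\sum_{I\subset[i]}\pm(-1)^{\langle F,\xi_I\rangle},\qquad \xi_I=\sum_{j\in I}\xi_j .$$

Call $\xi_I$ *short* if it has fewer than $\gamma$ edges. A short $\xi_I$ is a forest with at most $2n$ odd-degree vertices. It therefore has at most $2n$ leaves and maximum degree at most $2n$. Let $\Sigma_w$ consist of the edges of $\Sigma$ that belong to some short $\xi_I$. The span of the short vectors has a basis of at most $n$ short vectors, so $|\Sigma_w|\le4n^2$.

Let $\varphi$ depend only on $F\cap(\Sigma\setminus\Sigma_w)$, with $|\varphi|\le1$. Each short term is independent of $\varphi$. Each other term contains at least $\gamma-2M$ edges outside $\Sigma\cup\{e\}$, whose independent signs have mean $1-2p$. Consequently,
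$$|\mathrm{Cov}(1_w,\varphi)|\le2\theta .\tag{8}$$

The two children of an internal node $w$ have the same set $\Sigma'\supset\Sigma_w$. Apply (8) to the event that $F$ meets $\Sigma'\setminus\Sigma_w$, and sum over internal nodes. The probability that $F$ meets $\Sigma_w$ at the leaf reached is at most $4n^3p+2^{n+1}\theta$.

For a leaf $w$, let $h_w$ be $h$ computed after deleting $\Sigma_w$ from $F$. Since $\mathbb Eh=0$ and $|h|,|h_w|\le1$, we have $|\mathbb Eh_w|\le8n^2p$. Apply (8) to $h_w$ at each leaf:
$$|\mathbb E[bh]|\le2(4n^3p+2^{n+1}\theta)+8n^2p+2^{n+1}\theta\le17n^3/M .\qquad∎$$

*Proof of Theorem 3.* Attack a point over $v$ with $k_v\ge1$ by choosing an edge of $F$ at $v$ uniformly and moving to the corresponding midpoint.

Fix neighbors $\xi,\xi+e$ over $u,v$. Let $b$ indicate that the defense's answer at their midpoint differs from the label of $\xi$. This bit takes at most $N+1\le n$ label queries. When $e\in F$, the pair contributes
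$$\frac b{k_u}+\frac{1-b}{k_v}=\frac1{k_v}+bh$$
to the unnormalized error. There are $M|\mathcal X|/2$ pairs, and $Mp\,\mathbb E[1/k_v\mid e\in F]=q$. Lemma 4 gives
$$\mathbb E\,\mathrm{Acc}_r(g,P)\le1-\frac q2+\frac{17n^3}{2M}.$$
By (7), the expected gap is at least $e^{-3}/4-4/M-0.00085>1/100$ for large $a$. Some $F$ attains it, and $n-1\ge e^{ca^2}$. ∎

### A.5 Proofs of Remarks 1 and 2

*Proof of Remark 1.* By Lemma 3, $O(t)=\mathrm{OPT}_r(P_{\sqrt t})$ is nonincreasing, and it takes values in $[0,1]$. Therefore
$$\int_0^{s^2}\big(O(t)-O(t+\varepsilon^2s^2)\big)\,dt\le\varepsilon^2s^2 .$$
Markov's inequality gives the claim. ∎

*Proof of Remark 2.* Choose a uniform vertex $v$ and a uniform index in $[\Delta]$. Let $w$ be the corresponding neighbor, or $v$ itself if there is none. The pair $(v,w)$ has a symmetric law, so one neighbor query implements the sampler.

With equal probabilities, use violation $u_v$ with weight $2$, or violation $(1-u_v-u_w)/2$ with weight $2\Delta$. Replace the latter violation by zero when $w=v$. Then
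$$n\mathcal L_0(u)=\sum_vu_v+\sum_{\{v,w\}\in E}(1-u_v-u_w)_+ .$$
Its minimum over $u\ge0$ is attained in $[0,1]^V$ and equals the fractional vertex cover number. In a bipartite graph, this is the maximum matching size.

Since $\mathcal L_0(u+\varepsilon)\le\mathcal L_\varepsilon(u)+2\varepsilon$, Theorem 4 places $\mathbb E\mathcal L_0(\bar u+\varepsilon)$ within $3\varepsilon$ of the minimum. Averaging over $O(\Delta^2/\varepsilon^2)$ independent constraints and runs estimates this quantity to within $\varepsilon$, with probability at least $2/3$. Rescale $\varepsilon$. ∎
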